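# Time-Uniform Membership Privacy in Stochastic Gradient Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact sample from a Bayesian posterior is private when each record has a small bounded loss. On a non-convex model, however, a sampler may need exponentially long to reach the posterior, and composition bounds on its privacy loss grow with the training time.

In this paper, we cover all training times for the diffusion underlying Stochastic Gradient Hamiltonian Monte Carlo (SGHMC). Suppose that each of $n$ records has a $G$-Lipschitz loss in $[0,B]$, let $\beta=nB$, and let $\gamma$ be the friction. We prove that the state at any fixed time is $(\varepsilon,\delta)$-differentially private with $\varepsilon=\tilde O\big((B+G/\gamma)\sqrt{1+\beta}\big)$, whenever this quantity is at most one. The bound involves no dimension, smoothness constant, convexity or mixing rate. We also construct attacks with advantage of order $\min\{1,B\sqrt\beta+G/\gamma\}$. The guarantee is therefore optimal up to logarithms for $\gamma\ge G/B$, while at low friction bounded losses alone give no protection. The guarantee carries over to mini-batch SGHMC with small square-summable step sizes.

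## 1 Introduction

Stochastic gradient samplers are the standard way to run Bayesian inference on large models. The two best known are Stochastic Gradient Langevin Dynamics (SGLD) (Welling and Teh 2011) and its momentum counterpart SGHMC (Chen, Fox, and Guestrin 2014). Both inject Gaussian noise, so one may hope that they hide their training records without further modification.

Wu et al. (2019) studied this hope for an attacker who knows every record but one. For losses bounded by $B$, they bound the membership leakage of an SGLD ensemble by $\frac B4(e^{2B}-1)$ plus a sampling error, and they suggest that the analysis extends to SGHMC. The sampling error is controlled through convergence to the posterior, which is out of reach for general non-convex models. This matters: Heller and Fetaya (2021) exhibit a private posterior whose SGLD iterates are not private at intermediate times.

In this paper, we ask how much the sampler can reveal at its worst time. To describe the answer, take a $G_0$-Lipschitz loss in $[0,1]$ and multiply its empirical average by an inverse temperature $\beta\ge1$. We show that the advantage of every membership attack on the SGHMC diffusion, at every time, is

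$$\tilde O\Big(\Big(1+\frac{G_0}{\gamma}\Big)\frac{\beta^{3/2}}{n}\Big).$$

For $\gamma\ge G_0$ this is sharp up to logarithms, so privacy at all times ends near $\beta=n^{2/3}$. The condition on $\gamma$ does not involve curvature and allows strongly oscillating dynamics. To our knowledge, no earlier time-uniform privacy bound for a momentum sampler on such losses is polynomial in $\beta$.

The difficulty is that the dynamics is not reversible and has no noise in the parameter itself. Its oscillations can act as an accurate clock, and one record can change the speed of that clock. We use the symmetry $v\mapsto-v$ to show that such a clock runs down after time $\tilde O(\beta/\gamma)$ on every landscape, however slow the mixing. From then on, the influence of a record is controlled by the total entropy that the process can dissipate.

Our contributions are as follows:

- We prove a dimension-free inequality, based on flipping the momentum, that substitutes for reversibility.
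- We use it to prove differential privacy at every fixed time for arbitrary bounded Lipschitz losses.
- We give two attacks, which show that both $B\sqrt\beta$ and $G/\gamma$ must appear in any such bound.

Section 2 reviews earlier work, Section 3 proves the guarantee, and Section 4 presents the attacks. The lemmas are proved in the appendix.

## 2 Related Work

**Privacy of Samplers.** Wang, Fienberg, and Smola (2015) prove privacy of exact posterior samples and treat SGLD and SGHMC by composition. Bounds of the latter kind grow with time, as do those of Mou et al. (2018) and Ge, Huang, and Wu (2026). Convergent bounds are known under convexity (Chourasia, Ye, and Shokri 2021; Altschuler and Talwar 2022), and Ganesh and Talwar (2020) analyze private sampling with momentum for strongly convex potentials. The non-convex bounds of Asoodeh and Diaz (2023) and Chien and Li (2025) concern methods without momentum and depend on the diameter of the domain.

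**Time-Uniform Generalization.** Non-convex analyses usually pass through a log-Sobolev or contraction constant (Li, Luo, and Qiao 2020; Farghly and Rebeschini 2021; Gao, Gürbüzbalaban, and Zhu 2022). In the worst case such constants are exponential in $\beta$. Harel et al. (2025) avoid them by using the monotonicity of relative entropy, and obtain a generalization gap of order $\sqrt{\beta/n}$ at all times. We share their initialization at the prior and their view of $\beta$ as an entropy budget. Their argument compares the sampler with the prior, whereas privacy requires comparing two neighboring runs.

**Momentum Reversal and Dissipation.** The flip symmetry is classical. Hérau, Hitrik, and Sjöstrand (2011) use it to study small eigenvalues of kinetic operators, and Andrieu and Livingstone (2021) use it to compare asymptotic variances. The principle that dissipation limits precision and response comes from stochastic thermodynamics (Barato and Seifert 2015; Ptaszyński, Aslyamov, and Esposito 2024). Pietzonka (2022) shows that pendulum clocks can violate the precision bound, which is the obstacle we face here.

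## 3 Theoretical Analysis

We first fix the setting and express the influence of one record as a space-time integral. We then state and prove the main theorem, and finally derive some consequences.

### 3.1 Notation and Setting

A dataset $\mathcal D$ has at most $n$ records. Let $F_{\mathcal D}(\theta)=\sum_{z\in\mathcal D}l(z,\theta)$ for $\theta\in\mathbb R^d$, with any tempering factor included in $l$. The prior is $\mathcal N(0,\lambda^{-1}I)$ and the potential is $U=\lambda|\theta|^2/2+F_{\mathcal D}$. The constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ are absolute.

**Assumption 1.** Each $l(z,\cdot)$ is continuously differentiable, with $0\le l\le B$ and $|\nabla_\theta l|\le G$. We write $\beta=nB$ and $\kappa=B+G/\gamma$.

The normalization in the introduction is $B=\beta/n$ and $G=\beta G_0/n$.

**SGHMC.** The algorithm discretizes the diffusion

$$d\theta_t=v_t\,dt,\qquad dv_t=-\nabla U(\theta_t)\,dt-\gamma v_t\,dt+\sqrt{2\gamma}\,dW_t, \tag{1}$$

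which we start from $\mathcal N(0,\lambda^{-1}I)\otimes\mathcal N(0,I)$. Finite steps and mini-batches are treated in Section 3.4.

**Membership Attack.** Two datasets are neighbors if they differ by adding, removing or replacing one record. The *advantage* of the best attack that distinguishes them is the total variation distance between the two output laws. If membership has prior probability $\pi$, Bayes' rule shows that the leakage loss of Wu et al., $(\Pr[\text{member}\mid\text{output}]-\pi)_+$, has expectation $\pi(1-\pi)$ times the advantage.

An output is $(\varepsilon,\delta)$-differentially private if $\Pr_{\mathcal D'}[\mathcal O]\le e^\varepsilon\Pr_{\mathcal D}[\mathcal O]+\delta$ for all neighbors and all events $\mathcal O$. The advantage is then at most $\varepsilon+\delta$.

**Regularity.** Let $C_b^\infty$ denote the bounded smooth functions whose derivatives are all bounded. Mollifying the losses preserves $B$ and $G$. By Girsanov's theorem and dominated convergence, the resulting laws at a fixed time converge in total variation. We may therefore assume that the losses lie in $C_b^\infty$. The semigroup of (1) then preserves $C_b^\infty$, with bounds that are locally uniform in time. This justifies the differentiations and integrations by parts below.

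### 3.2 Analytical Framework

Fix neighbors $\mathcal D,\mathcal D'$ and put $f=F_{\mathcal D'}-F_{\mathcal D}$, so that $|f|\le B$ and $|\nabla f|\le2G$. We interpolate through $U_\xi=U+\xi f$, $\xi\in[0,1]$, and usually omit $\xi$ from the notation.

Inner products and $L^p$ norms refer to the invariant probability measure $\mu\propto e^{-U_\xi-|v|^2/2}$. The generator and its adjoint are

$$\mathcal L=A-\gamma\mathcal N,\qquad \mathcal L^*=-A-\gamma\mathcal N,$$

where $A=v\cdot\nabla_\theta-\nabla U_\xi\cdot\nabla_v$ and $\mathcal N=-\Delta_v+v\cdot\nabla_v$. The operator $A$ is antisymmetric, and $\langle w,\mathcal Nw'\rangle=\langle\nabla_vw,\nabla_vw'\rangle$. Write $\tilde w(\theta,v)=w(\theta,-v)$. The semigroup $P_t=e^{t\mathcal L}$ satisfies $P_t^*\tilde w=\widetilde{P_tw}$.

For $0<b\le a$, call $(g,\varphi)$ an *$(a,b)$-pair* if both functions are positive and in $C_b^\infty$, and the oscillations (supremum minus infimum) of $\log g$ and $\log\varphi$ are at most $a$ and $b$. Set

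$$h_t=P_t^*g,\qquad u_t=P_t\varphi,\qquad Z(t)=\langle g,P_t\varphi\rangle=\langle h_s,u_{t-s}\rangle\quad(0\le s\le t).$$

The main example of $g$ is the *initial density* $g\propto e^{F_{\mathcal D}+\xi f}$, the density of the starting law with respect to $\mu$. Its logarithm has oscillation at most $\beta$, so $g\le e^\beta$. For this choice $Z(t)=\mathbb E\varphi(\theta_t,v_t)$. Since the starting law does not depend on $\xi$, Duhamel's formula gives

$$\partial_\xi Z(t)=-\int_0^t\langle h_s,\nabla f\cdot\nabla_vu_{t-s}\rangle\,ds. \tag{2}$$

For any pair, the chain rule gives

$$\frac d{ds}\langle h_s,u_{t-s}\log u_{t-s}\rangle=\gamma\int h_su_{t-s}|\nabla_v\log u_{t-s}|^2d\mu,$$

and there is a symmetric identity for $h$. These identities are familiar from Schrödinger bridges (Léonard 2014). The measure $h_su_{t-s}\mu$ has mass $Z(t)$, and the semigroups preserve upper and lower bounds. Hence

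$$\gamma\int_0^t\!\!\int h_su_{t-s}|\nabla_v\log h_s|^2d\mu\,ds\le aZ(t),\qquad \gamma\int_0^t\!\!\int h_su_{t-s}|\nabla_v\log u_{t-s}|^2d\mu\,ds\le bZ(t). \tag{3}$$

Applying Cauchy–Schwarz to (2) yields the composition-type bound

$$|\partial_\xi\log Z(t)|\le2G\sqrt{bt/\gamma}. \tag{4}$$

This grows with $t$ because (2) is linear in the velocity gradients, while the budgets (3) are quadratic. The next lemma replaces the linear term by a quadratic one, at the price of time derivatives. For $0<\eta\le1$, define

$$\mathcal E(h,u)=\int hu\big(|\nabla_v\log h|^2+\eta^{-2}|\nabla_v\log u|^2\big)d\mu.$$

**Lemma 1 (Flip inequality).** *Let $h,u\in C_b^\infty$ be bounded below by a positive constant. There is a function $\chi$ with values in $[0,1]$ and $\int hu\chi^2d\mu\lesssim\mathcal E(h,u)$ such that, for every $f=f(\theta)\in C_b^\infty$,*

$$\big|\langle h,\nabla f\cdot\nabla_vu+f\mathcal Lu\rangle\big|\lesssim\eta\big(\gamma\|f\|_\infty+\|\nabla f\|_\infty\big)\mathcal E(h,u)+\|f\|_\infty\int\chi\big(h|\mathcal Lu|+u|\mathcal L^*h|\big)d\mu.$$

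No derivative of $U$ enters the constants. This is why our results need no smoothness bound.

### 3.3 Uniform Bound for the Privacy Loss

**Theorem 1 (Privacy at every time).** *Under Assumption 1, let $\delta\in(0,1)$, $k=\lceil\log(10(2+\beta)/\delta)\rceil$, and*

$$\varepsilon=C\Big(B+\frac G\gamma\Big)\sqrt{\beta+k}\;k^{5/2}.$$

*If $\varepsilon\le1$, then for every dimension $d$, every $\lambda>0$ and every $T\ge0$, the state $(\theta_T,v_T)$ of (1) is $(\varepsilon,\delta)$-differentially private.*

The proof uses three more lemmas. The first gives bounds after a short average in time, and the other two remove the average. Let $\rho(s)=2\sin^2(\pi s)$ on $[0,1]$ and $\rho=0$ elsewhere. For a function $H$ of time and $\sigma>0$, put

$$M_\sigma H(t)=\int\rho(s)H(t+\sigma s)\,ds.$$

**Lemma 2 (Averaged bounds).** *Let $(g,\varphi)$ be an $(a,b)$-pair, let $t,\sigma>0$, and put $Z^*=\max_{[t,t+2\sigma]}Z$. Then*

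$$\sigma\big|(M_\sigma^2Z)'(t)\big|\lesssim\Big(\frac{\sigma\sqrt{ab}}t+\sqrt{\frac a{\gamma t}}\Big)Z^*. \tag{5}$$

*If $g$ is the initial density, then also*

$$\big|M_\sigma^2\partial_\xi Z(t)\big|\lesssim\Big(\kappa\sqrt{ab}+B\Big(1+\frac t\sigma\Big)\Big)Z^*. \tag{6}$$

**Lemma 3 (Fast oscillations die out).** *There is an absolute constant $C_0$ with the following property. Let $g$ be the initial density and let $\varphi\in C_b^\infty$ satisfy $|\varphi|\le1$. Let $k\ge\max\{2,\log(2+\beta)\}$ be an integer, put $a=\beta+k$, and suppose $\gamma T\ge C_0ka$. On every interval in $[T,\infty)$ of length at most $T/(C_0\sqrt a)$, the function $Z$ is within $e^{-k}$ of a polynomial of degree less than $k$.*

**Lemma 4 (Removing the average).** *Let $r=50k\sigma$. If $H$ is within $\epsilon_0$ of a polynomial of degree less than $k$ on $[T-2r,T+2r]$, then*

$$|H(T)|\le2\max_{|t-T|\le r}|M_\sigma^2H(t)|+3\epsilon_0.$$

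**Proof of Theorem 1.** Let $\varphi\in C_b^\infty$ take values in $[e^{-k},1]$. Together with the initial density it forms an $(a,b)$-pair with $a=\beta+k$ and $b=k$. It suffices to prove

$$Z_1(T)\le e^\varepsilon\big(Z_0(T)+6e^{-k}\big), \tag{7}$$

where the subscript is $\xi$. Indeed, letting $\varphi$ approximate $e^{-k}+(1-e^{-k})\mathbf 1_{\mathcal O}$ gives the privacy inequality with additive term $7e^{1-k}\le\delta$. Let $K$ be a large absolute constant.

*Step 1: short times.* If $\gamma T\le K^2ak^4$, then (4) gives $|\partial_\xi\log Z(T)|\le2K(G/\gamma)\sqrt a\,k^{5/2}$, and (7) follows.

*Step 2: $Z$ is comparable at nearby times.* Now assume $\gamma T>K^2ak^4$, and set

$$\sigma=\frac T{K\sqrt a\,k^{5/2}},\qquad r=50k\sigma,\qquad I=\{t:|t-T|\le(2k+2)r\}.$$

The length of $I$ is at most $400T/(K\sqrt a)$. For large $K$, Lemma 3 with $T/2$ in place of $T$ applies on $I$, for every $\xi$. On $I$, inequality (5) reads $\sigma|(M_\sigma^2Z)'(t)|\lesssim Z^*/(Kk^2)$.

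Let $Y_j=\max_{|t-T|\le2jr}Z(t)$. For $1\le j\le k$ and $|s|\le2jr$, apply Lemma 4 to $H=Z(\cdot+s)-Z$. For large $K$ this gives

$$|Z(T+s)-Z(T)|\le\frac{Cjr}{\sigma Kk^2}Y_{j+1}+6e^{-k}\le e^{-1}Y_{j+1}+6e^{-k}.$$

Since $Z\ge e^{-k}$, we obtain $Y_j\le7Z(T)+Y_{j+1}/e$. Iterating, and using $Y_{k+1}\le1$, yields $Y_1\le13Z(T)$.

*Step 3: changing the record.* By Step 2 and (6), for $|t-T|\le r$,

$$|M_\sigma^2\partial_\xi Z_\xi(t)|\lesssim\kappa\sqrt a\,k^{5/2}Z_\xi(T).$$

Integrate in $\xi$ and apply Lemma 4 to $H=Z_\xi-Z_0$. If the constant in the theorem is large enough, then

$$|Z_\xi(T)-Z_0(T)|\le\frac\varepsilon2\max_{\xi'\in[0,1]}Z_{\xi'}(T)+6e^{-k}.$$

Take the maximum over $\xi$. Since $(1-\varepsilon/2)^{-1}\le e^\varepsilon$ for $\varepsilon\le1$, we obtain (7). ∎

### 3.4 Other Theoretical Perspectives

**Stochastic Gradients.** Let $\alpha_j=t_{j+1}-t_j$ be the step sizes. On $[t_j,t_{j+1})$, replace $\nabla F_{\mathcal D}(\theta_t)$ in (1) by a fresh unbiased mini-batch estimate $\hat g_j$ of $\nabla F_{\mathcal D}(\theta_{t_j})$, with $|\hat g_j|\le\bar G:=nG$. The remaining equation is linear, so each step is an explicit Gaussian update. This is SGHMC with an exponential integrator, in the style of Cheng et al. (2018).

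**Property 1 (Mini-batch SGHMC).** *In the setting of Theorem 1, suppose that every $\nabla F_{\mathcal D}$ is $\Lambda$-Lipschitz. Then each iterate is $(\varepsilon,\delta+C\zeta)$-differentially private, where*

$$\zeta^2=\sum_j\Big(\frac{\bar G^4}{\gamma^2}\alpha_j^2+\frac{\Lambda^2}\gamma\Big(d+\frac{\bar G^2}{\gamma^2}\Big)\alpha_j^3\Big).$$

For example, the schedule $\alpha_j=\alpha/j$ runs for infinite total time and has $\zeta\to0$ as $\alpha\to0$.

**Connection to SGLD.** As $\gamma\to\infty$, $\theta_{\gamma t}$ converges in law to the diffusion underlying SGLD. Differential privacy survives weak limits, so that diffusion inherits Theorem 1 with $G/\gamma$ removed, provided $\varepsilon<1$.

**Generalization.** For any test loss in $[0,1]$, the expected generalization gap is at most the advantage under replacement of one record. Taking $\delta=1/n$ and $\beta\ge1$ gives a gap of $\tilde O((1+G_0/\gamma)\beta^{3/2}/n)$ at every time. For $\gamma\ge G_0$ and $\beta\ll\sqrt n$, this improves on the order $\sqrt{\beta/n}$, up to logarithms.

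## 4 Evaluation on Worst-Case Instances

### 4.1 Results

We test the sharpness of Theorem 1 on two one-dimensional instances. Both attacks observe only $\theta_T$.

**Theorem 2 (Lower bound).** *There are absolute constants $c,\beta_0>0$ with the following property. For all $n$, $B\le1$, $G>0$ and $\gamma>0$ with $\beta=nB\ge\beta_0$, there are a Gaussian prior on $\mathbb R$, a loss satisfying Assumption 1, neighboring datasets and a time $T$ for which the advantage is at least*

$$\min\big\{0.9,\;c\,(B\sqrt\beta+G/\gamma)\big\}.$$

In particular, fix $\beta=\beta_0$ and $G=\gamma/c$, and let $n\to\infty$. An exact posterior sample is $2B$-differentially private with $B\to0$, yet (1) can reveal membership with advantage $0.9$.

**Proof.** In each instance we find two datasets that differ by $N$ added records and can be distinguished with advantage $0.9$. By the triangle inequality, some pair of neighbors then has advantage $0.9/N$. The first instance has $N\le\lceil C/(B\sqrt\beta)\rceil$. The second, which is needed only when $G/\gamma\ge B$, has $N\le\lceil C\gamma/G\rceil$. These two bounds imply the theorem. Below, $K$ is a large absolute constant and $\beta_0$ is large in terms of $K$.

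**A Corrugated Slope.** Write $y=\sqrt\lambda\,\theta$ and $R=\sqrt\beta/20$. Let $\lfloor n/2\rfloor$ records share equally a total loss in $C_b^\infty$ that takes values in $[0,\beta/3]$ and equals $\text{const}-y^2/2-Ry$ on $|y|\le10R$. Add $j$ records with loss $B(1+\sin Ry)/2$. On this interval the potential is $-Ry+\xi\sin Ry+\text{const}$, where $\xi=jB/2$. For small $\lambda$, all losses are $G$-Lipschitz in $\theta$.

As $\lambda\to0$, the process $Y_t=\sqrt\lambda\,\theta_{\gamma t/\lambda}$ converges to the solution of $dY=-\partial_yU\,dt+\sqrt2\,dW$ with $Y_0\sim\mathcal N(0,1)$. To see this, note that $Y+\sqrt\lambda\,v/\gamma$ has exactly this differential and that $\mathbb Ev^2\le e^\beta$, and apply Gronwall's inequality. For $\xi\le3$, the limit stays in $|y|\le10R$ until time $1$ with probability tending to one as $R\to\infty$. It therefore suffices to study

$$dY=R(1-\xi\cos RY)\,dt+\sqrt2\,dW.$$

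We use the classical formula for the speed in a tilted periodic potential. With $I_0$ the modified Bessel function, define

$$\frac1{S(\xi)}=\int_0^\infty e^{-s}I_0\big(2\xi\sin\tfrac s2\big)ds,\qquad p(y)=S(\xi)\int_0^\infty e^{-s+\xi\sin y-\xi\sin(y-s)}ds.$$

The function $p$ is periodic with mean one and solves $p'+(1-\xi\cos y)p=S(\xi)$. Itô's formula for $R^{-1}\int_0^{RY}p$ gives $\mathbb E(Y_1-RS(\xi))^2\lesssim1$. Since $I_0$ is even with positive even Taylor coefficients, $S'\le-c$ on $[1,3]$.

Take $j=\lceil2/B\rceil$ and $N=\lceil K/(BR)\rceil$. The datasets with $j$ and $j+N$ added records have $\xi\in[1,3]$ and size at most $n$. Their centers $RS(\xi)$ differ by at least $cK/2$. By Chebyshev's inequality, a threshold on $Y_1$ has advantage above $0.9$.

**A Resonant Well.** Assume $G/\gamma\ge B$ and put $s=B/G$. Choose a smooth $\psi:\mathbb R\to[0,1]$ with $|\psi'|\le1$ and $\psi(y)=y^2/4$ on $[-1,1]$. Every record has loss $B\psi(\theta/s)$, and the prior has standard deviation $s/K$. With $i$ records, the potential on $|\theta|\le s$ is $\omega_i^2\theta^2/2$, where $\omega_i^2=(K^2+iB/2)/s^2$.

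Let $j=\lceil K^4/B\rceil$ and $N=\lceil C'K^2\gamma/G\rceil\lesssim j/K^2$, where $C'$ is an absolute constant fixed before $K$. For $j\le i\le j+N$ we have $\omega_i\asymp K^2/s\ge K^2\gamma$. The damped frequencies $\nu_i=(\omega_i^2-\gamma^2/4)^{1/2}$ have increments of order $G/K^2$. Thus, for $C'$ and then $K$ large, $\Delta=\nu_{j+N}-\nu_j$ satisfies $3\gamma\le\Delta\le\nu_j/2$. We can therefore choose $T\le1/\gamma$ with

$$\cos\nu_jT=0,\qquad \Delta T\in[\pi/4,3\pi/4].$$

It follows that $|\cos\nu_{j+N}T|\ge1/\sqrt2$.

In the exactly quadratic potential, the energy $(\omega_i^2\theta^2+v^2)/2$ has drift at most $\gamma$. By optional stopping, the process leaves $|\theta|\le s$ before time $T$ with probability $O(K^{-2})$. Up to this error we may use the quadratic model, in which

$$\theta_T=e^{-\gamma T/2}\Big(\cos\nu_iT+\frac\gamma{2\nu_i}\sin\nu_iT\Big)\theta_0+\text{noise}.$$

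The noise is a centered Gaussian independent of $\theta_0$, and its variance is at most the stationary variance $\omega_i^{-2}$. So $\theta_T$ is a centered Gaussian whose standard deviation is $O(s/K^2)$ for $i=j$ and at least $cs/K$ for $i=j+N$. The test $|\theta_T|\le sK^{-3/2}$ has advantage $1-O(K^{-1/2})$. ∎

### 4.2 Discussions

**Sharpness.** For $\gamma\ge G/B$, Theorems 1 and 2 determine the worst-case advantage as $\min\{1,B\sqrt\beta\}$ up to logarithms. At lower friction, the coefficient of $G/\gamma$ lies between a constant and $\tilde O(\sqrt\beta)$, and we do not determine it.

**Scope.** The theorem protects one state, released at a time chosen independently of the data. Ensembles of independent runs are covered by composition, but several checkpoints of one run are not. Property 1 needs small steps and does not cover a constant step size over an infinite horizon. The constants are not optimized for numerical privacy accounting.

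## 5 Conclusions

We proved that the SGHMC diffusion on bounded Lipschitz losses is differentially private at every fixed time, with no dependence on dimension, smoothness or mixing. Two attacks show that the bound is nearly optimal for $\gamma\ge G/B$ and that some dependence on friction is unavoidable. The exact rate at low friction and the privacy of multiple checkpoints remain open.

## Appendix

### A. Proof of Lemma 1

Put $m=hu$ and $\Gamma^2=|\nabla_v\log h|^2+\eta^{-2}|\nabla_v\log u|^2$, so that $\mathcal E=\int m\Gamma^2d\mu$. Define

$$p=\log h-\log\tilde h,\qquad r=\frac{\log u-\log\tilde u}\eta,\qquad \chi=\min\{1,|p|+|r|\},\qquad y=\sqrt{\tilde m/m}=e^{-(p+\eta r)/2}.$$

*Step 1: the size of $\chi$.* A function $w$ and its flip have the same average over $v$. The Gaussian Poincaré inequality therefore gives

$$\|w-\tilde w\|_2^2\le4\|\nabla_vw\|_2^2. \tag{8}$$

Apply this to the Madelung-type function $w=\sqrt m\exp(i\vartheta\eta^{-1}\log u)$, for $\vartheta\in[0,1]$. We have $|\nabla_vw|^2\lesssim m\Gamma^2$ and $|w-\tilde w|^2=m[(1-y)^2+2y(1-\cos\vartheta r)]$. The average of the bracket over $\vartheta$ is

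$$(1-y)^2+2y\Big(1-\frac{\sin r}r\Big)\gtrsim\min\{1,(p+\eta r)^2+r^2\}\gtrsim\chi^2.$$

Hence $\int m\chi^2d\mu\lesssim\mathcal E$.

*Step 2: an exact identity.* Let $D=\nabla f\cdot\nabla_v$ and consider the vector field $X=fA+D$. For $\Phi\in C_b^\infty$,

$$\int X\Phi\,d\mu=-\int(Af)\Phi\,d\mu+\int(v\cdot\nabla f)\Phi\,d\mu=0.$$

Moreover $X\tilde w=-\widetilde{Xw}$.

Fix a smooth, compactly supported, odd function $\psi$ on $\mathbb R^2$ with $\psi(p,r)=r$ near the origin, and take $\Phi=\eta\sqrt{m\tilde m}\,\psi(p,r)$. Under the flip, $\psi(p,r)$ changes sign, while $\sqrt{m\tilde m}$ and the partial derivatives $\psi_p(p,r),\psi_r(p,r)$ do not. Expand $X\Phi$ by the chain rule, and substitute $v\mapsto-v$ in the terms where $X$ acts on $\tilde h$ or $\tilde u$. This gives

$$0=\int\sqrt{m\tilde m}\,\big[\eta(\psi+2\psi_p)X\log h+(\eta\psi+2\psi_r)X\log u\big]d\mu.$$

Equivalently, $\int(\eta c_1uXh+c_2hXu)\,d\mu=0$, where

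$$c_1=y(\psi/2+\psi_p),\qquad c_2=y(\eta\psi/2+\psi_r).$$

As functions of $(p,r)$, these are bounded and Lipschitz uniformly in $\eta$, with $c_1(0)=0$ and $c_2(0)=1$. So $|c_1|+|1-c_2|\lesssim\chi$.

*Step 3: the errors.* Substituting $Au=\mathcal Lu+\gamma\mathcal Nu$ and $Ah=-\mathcal L^*h-\gamma\mathcal Nh$ gives

$$\begin{aligned}\langle h,Du+f\mathcal Lu\rangle={}&\int(1-c_2)h(Du+f\mathcal Lu)\,d\mu-\eta\int c_1u(Dh-f\mathcal L^*h)\,d\mu\\&-\gamma\int f\,\nabla_v(c_2h)\cdot\nabla_vu\,d\mu+\eta\gamma\int f\,\nabla_v(c_1u)\cdot\nabla_vh\,d\mu.\end{aligned}$$

The terms with $\mathcal L$ and $\mathcal L^*$ give the last term of the lemma. The terms with $D$ are at most $C\eta\|\nabla f\|_\infty\int m\chi\Gamma\,d\mu\lesssim\eta\|\nabla f\|_\infty\mathcal E$, by Step 1.

In the second line, the integrands vanish unless $(p,r)\in\operatorname{supp}\psi$. There $m\asymp\tilde m$ and $|\nabla_vc_i|\lesssim\Gamma+\tilde\Gamma$. This line is thus at most

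$$C\eta\gamma\|f\|_\infty\int(m\Gamma^2+\tilde m\tilde\Gamma^2)\,d\mu\lesssim\eta\gamma\|f\|_\infty\mathcal E.\qquad∎$$

### B. Proof of Lemma 2

Take $\eta=\sqrt{b/a}$, and set $h_s=u_s=0$ for $s<0$. For $-\sigma<r<t+\sigma$, define

$$h^r=\int\rho(s)h_{r+\sigma s}\,ds,\qquad u^r=\int\rho(s)u_{t-r+\sigma s}\,ds.$$

Lemma 1 applies to this pair. Write $\mathcal E_r=\mathcal E(h^r,u^r)$. By Cauchy–Schwarz, $|\nabla_vh^r|^2/h^r$ is at most the corresponding average of $|\nabla_vh_s|^2/h_s$, and likewise for $u^r$. Applying (3) at the times $t+\sigma(s+s')$ gives

$$\int_{-\sigma}^{t+\sigma}\mathcal E_r\,dr\le\frac{(a+b/\eta^2)Z^*}\gamma=\frac{2aZ^*}\gamma. \tag{9}$$

Integration by parts in $s$ gives

$$\sigma\mathcal Lu^r=-\int\rho'(s)u_{t-r+\sigma s}\,ds-\rho\Big(\frac{r-t}\sigma\Big)\varphi,\qquad \sigma\mathcal L^*h^r=-\int\rho'(s)h_{r+\sigma s}\,ds-\rho\Big(\frac{-r}\sigma\Big)g. \tag{10}$$

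*Proof of (5).* For $0\le r\le t$, the boundary terms in (10) vanish and $\langle h^r,\mathcal Lu^r\rangle=(M_\sigma^2Z)'(t)$. Since $\rho'^2\le8\pi^2\rho$, Cauchy–Schwarz gives

$$\int\Big(\frac{h^r(\mathcal Lu^r)^2}{u^r}+\frac{u^r(\mathcal L^*h^r)^2}{h^r}\Big)d\mu\lesssim\frac{Z^*}{\sigma^2}.$$

Lemma 1 with $f=1$, followed by Cauchy–Schwarz, now yields

$$|(M_\sigma^2Z)'(t)|\lesssim\eta\gamma\mathcal E_r+\sigma^{-1}\sqrt{\mathcal E_rZ^*}.$$

Average over $r\in[0,t]$, and use (9) and $\eta a=\sqrt{ab}$.

*Proof of (6).* By (2) and Fubini's theorem,

$$M_\sigma^2\partial_\xi Z(t)=-\int_{-\sigma}^{t+\sigma}\langle h^r,\nabla f\cdot\nabla_vu^r\rangle\,dr.$$

By (10), $\langle h^r,|\mathcal Lu^r|\rangle+\langle u^r,|\mathcal L^*h^r|\rangle\lesssim Z^*/\sigma$. Indeed, every nonzero pairing that arises is a value of $Z$ on $[t,t+2\sigma]$. Lemma 1 therefore bounds the integrand by $C(\eta\gamma\kappa\mathcal E_r+BZ^*/\sigma)$. Integrate and use (9). ∎

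### C. Proofs of Lemmas 3 and 4

Write $\partial$ for the time derivative and let $\hat\rho(w)=\int\rho(s)e^{ws}ds$. On polynomials, $M_\sigma=\hat\rho(\sigma\partial)$. We have $\hat\rho(0)=1$, and $|\hat\rho|\ge1/2$ on the complex disc $|w|\le1/3$. By Cauchy's estimate, for each positive integer $\ell$,

$$\text{the $j$-th Taylor coefficient of }\hat\rho^{-\ell}\text{ has modulus at most }2^\ell3^j. \tag{11}$$

**Proof of Lemma 3.**

*Step 1: a crude modulus of continuity.* Fix $s>0$ and let $w_t=(P_s-1)P_t\varphi$. By (8),

$$\frac d{dt}\|w_t\|_2^2=-2\gamma\|\nabla_vw_t\|_2^2\le-\gamma\|w_t\|_2^2+\gamma\langle w_t,\tilde w_t\rangle.$$

Let $\phi(t)=\langle P_t\varphi,\tilde\varphi\rangle$, so that $|\phi|\le1$. The flip symmetry gives

$$\langle w_t,\tilde w_t\rangle=\phi(2t+2s)-2\phi(2t+s)+\phi(2t).$$

The integral of this expression over any interval $[0,t]$ telescopes and has modulus at most $2s$. Gronwall's inequality and an integration by parts then give $\|w_t\|_2^2\le4e^{-\gamma t}+4\gamma s$. Since $\|g\|_2^2\le e^\beta$,

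$$|Z(t+s)-Z(t)|\le2e^{\beta/2}(e^{-\gamma t}+\gamma s)^{1/2}. \tag{12}$$

*Step 2: decay at each time scale.* Let $\Delta_\sigma=\sigma\partial M_\sigma^2$. Then $\Delta_\sigma H(t)=\int H(t+\sigma s)\,\nu(ds)$ for a signed measure $\nu$ on $[0,2]$ with total mass zero and total variation at most $4$.

Let $q\in(0,1/2)$ be a small constant, fixed at the end. The constants $C$ below do not depend on $q$ or $C_0$. Put

$$\tau=T/k,\qquad a'=\beta+k\log(4/q),\qquad Q=\int P_{\tau+\sigma s}\,\nu(ds).$$

We claim that if $\|g'\|_1\le1$ and $\|g'\|_\infty\le e^{a'}$, then

$$\|Q^*g'\|_1\le q_\sigma:=C\Big(\frac{\sigma\sqrt{a'}}\tau+\sqrt{\frac{a'}{\gamma\tau}}\Big).$$

To see this, take $|\varphi'|\le1$ and apply (5) at time $\tau$ to smooth approximations of $(1+g'_\pm,\,2+\varphi')$. These are $(a'+1,\log3)$-pairs with $Z^*\le6$. Subtracting the two cases and using $Q1=0$ proves the claim.

Set $\sigma_0=\tau/(C_0\sqrt a)$. If $C_0$ is large in terms of $q$, then $\gamma\tau\ge a'$, and $q_\sigma\le q$ for all $\sigma\le\sigma_0$. By induction on $j\le k-1$, the function $q^{-j}Q^{*j}g$ has $L^1$ norm at most $1$ and supremum norm at most $(4/q)^je^\beta\le e^{a'}$. Therefore

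$$|\Delta_\sigma^kZ(t)|=|\langle Q^{*k}g,P_{t-T}\varphi\rangle|\le q^{k-1}q_\sigma\qquad(t\ge T,\ \sigma\le\sigma_0). \tag{13}$$

*Step 3: summing the scales.* Let $\Pi$ be the Taylor polynomial of $\hat\rho^{-4k}$ of degree $k-1$, and put $J_\sigma=\Pi(\sigma\partial)M_\sigma^{4k}$. This operator fixes all polynomials of degree less than $k$.

For $j<k$ we have $(\sigma\partial)^jM_\sigma^{2k}=\Delta_\sigma^jM_\sigma^{2k-2j}$. By (11), both $J_\sigma$ and $\Pi(\sigma\partial)M_\sigma^{2k}$ therefore integrate forward shifts in $[0,4k\sigma]$ against measures of total variation at most $C^k$. It follows from (13) that

$$|\partial^kJ_\sigma Z|\le\sigma^{-k}C^kq^{k-1}q_\sigma\quad\text{on }[T,\infty).$$

By Taylor's theorem and $k!\ge(k/e)^k$, on any interval in $[T,\infty)$ of length at most $8k\sigma$,

$$J_\sigma Z\text{ is within }C^kq^{k-1}q_\sigma\text{ of a polynomial of degree less than }k. \tag{14}$$

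Hence $|(1-J_{\sigma'})J_\sigma Z|\le C^kq^{k-1}q_\sigma$ for $\sigma'\le2\sigma$. These operators commute, so

$$|J_\sigma Z-J_{\sigma/2}Z|=|(1-J_{\sigma/2})J_\sigma Z-(1-J_\sigma)J_{\sigma/2}Z|\le C^kq^{k-1}q_\sigma.$$

Let $\sigma_i=2^{-i}\sigma_0$. Since $J_\sigma$ fixes constants, (12) gives, on $[T,\infty)$,

$$|J_{\sigma_i}Z-Z|\le C^ke^{\beta/2}(e^{-\gamma T}+4k\gamma\sigma_i)^{1/2}.$$

For large $C_0$, this is at most $e^{-k}/2$ at some index $i_*\lesssim a+\log(\gamma\tau)$. With $x=\gamma\tau/a'\ge1$,

$$\sum_{i\le i_*}q_{\sigma_i}\lesssim1+\frac{a'+\log x}{\sqrt x}\lesssim a'.$$

In particular, the sum is bounded independently of $T$.

Telescope over $i<i_*$ and apply (14) at $\sigma_0$. On intervals of length $k\sigma_0=T/(C_0\sqrt a)$, the function $Z$ is then within $e^{-k}/2+C^kq^{k-1}a'$ of a polynomial of degree less than $k$. Finally, $a'\le e^k+k\log(4/q)$, so a small absolute $q$ makes the second term at most $e^{-k}/2$ for all $k\ge2$. ∎

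**Proof of Lemma 4.** Let $P$ be the approximating polynomial, let $Q=M_\sigma^2P$, and put $Q_0=\max_{|t-T|\le r}|Q(t)|$. Bernstein's classical bound on the growth of a polynomial off an interval gives, for complex $w$,

$$|Q(T+rw)|\le\big(|w|+\sqrt{1+|w|^2}\big)^kQ_0\le e^{k|w|}Q_0.$$

Cauchy's estimate on $|w|=j/k$ yields $|Q^{(j)}(T)|\le(ek/r)^jQ_0$. Since $P=\hat\rho(\sigma\partial)^{-2}Q$, (11) gives

$$|P(T)|\le\Big(1+4\sum_{j\ge1}(3e/50)^j\Big)Q_0\le2Q_0.$$

Replacing $P$ by $H$ on both sides costs at most $3\epsilon_0$. ∎

### D. Proof of Property 1

That mini-batch noise costs only a second-order term per step was observed for SGLD by Das, Nagaraj, and Raj (2023). We give a short argument for the present setting.

Let $\mathcal F_t$ be generated by the interpolated SGHMC path. By the innovation theorem (Liptser and Shiryaev 2001, Chapter 7), the path solves the same equation in this filtration, with $\hat g_j$ replaced by $\mathbb E[\hat g_j\mid\mathcal F_t]$. By Girsanov's theorem, its relative entropy with respect to (1), over any finite number of steps, equals

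$$\frac1{4\gamma}\sum_j\int_{t_j}^{t_{j+1}}\mathbb E\big|\mathbb E[\hat g_j\mid\mathcal F_t]-\nabla F_{\mathcal D}(\theta_t)\big|^2dt. \tag{15}$$

Condition on $\mathcal F_{t_j}$. For each value of $\hat g_j$, the path during this step has relative entropy at most $\bar G^2\alpha_j/(4\gamma)$ from the path with $\hat g_j=0$. The same number therefore bounds the mutual information between $\hat g_j$ and the path. Pinsker's inequality gives

$$\mathbb E\big|\mathbb E[\hat g_j\mid\mathcal F_t]-\nabla F_{\mathcal D}(\theta_{t_j})\big|^2\le\bar G^4\alpha_j/(2\gamma).$$

Next, $\mathbb E|\nabla F_{\mathcal D}(\theta_t)-\nabla F_{\mathcal D}(\theta_{t_j})|^2\le\Lambda^2\alpha_j^2\sup_s\mathbb E|v_s|^2$. By linearity, $v_s$ is a standard Gaussian vector plus the convolution of the mini-batch force with $x'$, where $x''+\gamma x'+\lambda x=0$, $x(0)=0$ and $x'(0)=1$.

If $\lambda\ge\gamma^2/4$, then $|x'(t)|\le(1+\gamma t/2)e^{-\gamma t/2}$. Otherwise $x$ is unimodal with $0\le x\le1/\gamma$. In both cases $\int_0^\infty|x'|\le4/\gamma$, so $\mathbb E|v_s|^2\lesssim d+\bar G^2/\gamma^2$.

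Thus (15) is $O(\zeta^2)$. Each iterate is within $O(\zeta)$ of the diffusion in total variation, and Theorem 1 completes the proof. ∎

## References

Altschuler, J., and Talwar, K. 2022. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. *NeurIPS*.

Andrieu, C., and Livingstone, S. 2021. Peskun–Tierney ordering for Markovian Monte Carlo: Beyond the reversible scenario. *Annals of Statistics*.

Asoodeh, S., and Diaz, M. 2023. Privacy loss of noisy stochastic gradient descent might converge even for non-convex losses. arXiv:2305.09903.

Barato, A. C., and Seifert, U. 2015. Thermodynamic uncertainty relation for biomolecular processes. *Physical Review Letters*.

Chen, T.; Fox, E. B.; and Guestrin, C. 2014. Stochastic gradient Hamiltonian Monte Carlo. *ICML*.

Cheng, X.; Chatterji, N.; Bartlett, P.; and Jordan, M. 2018. Underdamped Langevin MCMC: A non-asymptotic analysis. *COLT*.

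Chien, E., and Li, P. 2025. Convergent privacy loss of Noisy-SGD without convexity and smoothness. *ICLR*.

Chourasia, R.; Ye, J.; and Shokri, R. 2021. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. *NeurIPS*.

Das, A.; Nagaraj, D.; and Raj, A. 2023. Utilising the CLT structure in stochastic gradient based sampling. *COLT*.

Farghly, T., and Rebeschini, P. 2021. Time-independent generalization bounds for SGLD in non-convex settings. arXiv:2111.12876.

Ganesh, A., and Talwar, K. 2020. Faster differentially private samplers via Rényi divergence analysis of discretized Langevin MCMC. *NeurIPS*.

Gao, X.; Gürbüzbalaban, M.; and Zhu, L. 2022. Global convergence of stochastic gradient Hamiltonian Monte Carlo for nonconvex stochastic optimization. *Operations Research*.

Ge, Y.; Huang, J.; and Wu, S. 2026. Statistical and privacy guarantees for deep M-regression via stochastic gradient Langevin dynamics. arXiv:2611.07490.

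Harel, I.; Wolanowsky, Y.; Vardi, G.; Srebro, N.; and Soudry, D. 2025. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. arXiv:2505.19087.

Heller, G., and Fetaya, E. 2021. Can stochastic gradient Langevin dynamics provide differential privacy for deep learning? arXiv:2110.05057.

Hérau, F.; Hitrik, M.; and Sjöstrand, J. 2011. Tunnel effect and symmetries for Kramers–Fokker–Planck type operators. *Journal of the Institute of Mathematics of Jussieu*.

Léonard, C. 2014. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete and Continuous Dynamical Systems*.

Li, J.; Luo, X.; and Qiao, M. 2020. On generalization error bounds of noisy gradient methods for non-convex learning. *ICLR*.

Liptser, R., and Shiryaev, A. 2001. *Statistics of Random Processes I*. Springer.

Mou, W.; Wang, L.; Zhai, X.; and Zheng, K. 2018. Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. *COLT*.

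Pietzonka, P. 2022. Classical pendulum clocks break the thermodynamic uncertainty relation. *Physical Review Letters*.

Ptaszyński, K.; Aslyamov, T.; and Esposito, M. 2024. Dissipation bounds precision of current response to kinetic perturbations. *Physical Review Letters*.

Wang, Y.-X.; Fienberg, S.; and Smola, A. 2015. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. *ICML*.

Welling, M., and Teh, Y. W. 2011. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*.

Wu, B.; Chen, C.; Zhao, S.; Chen, C.; Yao, Y.; Sun, G.; Wang, L.; Zhang, X.; and Zhou, J. 2019. Characterizing membership privacy in stochastic gradient Langevin dynamics. arXiv preprint; *AAAI* 2020.
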